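# Logarithmically Many Configurations Suffice for Autonomous Robots with Unknown Catastrophe Rates

Claude

*Autonomous unpublished manuscript*

**Abstract – A catastrophic failure ends a robot's mission, so the robot can learn the rates of such failures only from failure-free operation. Runtime verification frameworks turn this evidence into Bayesian estimates and reconfigure the robot as the estimates change. We bound what any such scheme can gain. Consider a mission with $n$ states, $m$ actions, known ordinary transition rates and an unknown catastrophe rate for each action. We prove that every controller can be replaced by a lottery, drawn before launch, over controllers that switch among $\lceil\log_2 n\rceil$ fixed configurations using a lookup table. The replacement increases no expected resource use in catastrophe-free operation. For all values of the unknown rates at once, it turns a failure probability $\rho$ into at most $O(\log^3(m/\eta))\,(\rho+\eta)$, where $\eta>0$ is chosen freely. The guarantee therefore covers every prior and every set of partial priors, and does not depend on the mission's duration. We show that a factor of order $\log n/\log\log n$ is unavoidable with this many configurations, that any fixed factor below 2 needs exponentially many, and that the reduction fails when ordinary rates are also unknown.**

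## 1 Introduction

Robots that work in extreme environments face hazards that have never been observed. Conservative Bayesian inference uses limited prior knowledge and failure-free operation to bound the likelihood of such events [2]. Dynamic assurance asks that evidence of this kind be renewed while the system runs [3].

Zhao et al. [1] combine the two ideas. Their framework separates *regular* events, which are seen repeatedly, from *singular* events such as catastrophic failures. It maintains interval estimates for the rates of both, passes them to a model checker during the mission, and selects a new configuration from the results. Almost all the overhead in their case study comes from this repeated model checking. They name scalability and the acquisition of priors among the limitations of the approach.

This raises a basic question. How much safer can a robot become by learning catastrophe rates at runtime, and how much machinery does it need for that purpose?

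The answer is not obvious. Surviving an action is evidence that the action is safe, so a good controller prefers what it has already tried. Its belief depends on the time spent on each of its $m$ actions. The prior may link the rates arbitrarily, for instance through shared components or common causes. We show that an optimal controller can need exponentially many memory states.

Our main result is that about $\log_2\log_2 n$ bits of memory are enough, at a polylogarithmic cost in failure probability. The resulting controller has no clock and performs no inference or verification at runtime. Together with the mission it forms a continuous-time Markov chain (CTMC) with $O(n\log n)$ operating states, which can be analysed before launch.

Section 2 states this result and its consequences. Section 3 presents missions that show its limits. Section 4 discusses related work and open questions, and Section 5 contains the proofs.

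## 2 Robust control framework

### 2.1 Mission models

**Definition 1.** A *mission* consists of:

- a set $S$ of $n\ge2$ operating states, an initial state $x_0\in S$, and a finite set of end states;
- disjoint nonempty action sets $A(x)$, $x\in S$, whose union $A$ has $m$ elements;
- known rates $R(e,y)\ge0$ at which action $e$ leads to the operating or end state $y$, with $q_e=\sum_yR(e,y)>0$.

We assume that an end state is reachable from every operating state.

A *controller* keeps one action $e_t$ of the current state in force at each time $t$. It may use the whole timed history and private randomness, and it may change action between transitions. Formally, $(e_t)$ is a predictable process. Let $\tau$ be the time at which an end state is reached. We consider controllers with $\mathbb E\tau<\infty$.

The *exposure* $L_e(t)$ is the time up to $t$ during which $e$ has been in force. We write $L=(L_e(\tau))_{e\in A}$. Expected cumulative state and transition rewards, such as energy used or tasks completed, are nonnegative linear functions of $\mathbb EL$.

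All these quantities refer to catastrophe-free operation. Catastrophes are added as a competing risk: while $e$ is in force, one occurs at an unknown rate $\lambda_e$ and stops the mission.

**Definition 2.** The *risk* of a controller $\pi$ under the rates $\lambda\in[0,\infty)^A$ is its probability of catastrophe,
$$\rho_\lambda(\pi)=\mathbb E_\pi\big[1-\exp(-\lambda\cdot L)\big].\tag{1}$$
For a prior $\mu$ on $\lambda$, we write $\rho_\mu(\pi)=\int\rho_\lambda(\pi)\,d\mu(\lambda)$.

The underwater inspection mission of [1] fits this model once the success and failure rates of cleaning are fixed. Its damage rate may be shared by all chains, or may differ between them.

### 2.2 Bayesian learning of catastrophe rates

For a prior $\mu$ and an exposure vector $z$, define
$$f(z)=\int\big(1-\exp(-\lambda\cdot z)\big)\,d\mu(\lambda),\qquad r_e(z)=\int\lambda_e\exp(-\lambda\cdot z)\,d\mu(\lambda).\tag{2}$$
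Then $\rho_\mu(\pi)=\mathbb E_\pi f(L)$. After failure-free exposure $z$, the posterior mean of $\lambda_e$ is $r_e(z)/(1-f(z))$. The singular-event estimator of [1] bounds such a posterior mean, for a single rate, over all priors that give prescribed probabilities to prescribed intervals.

Every such estimate is a function of the history. Our controllers therefore include all those that estimate catastrophe rates, verify and reconfigure at runtime, whatever their computing power. They also include the Bayes-optimal and minimax controllers.

### 2.3 Controllers with few configurations

**Definition 3.** A *configuration* assigns to each state $x\in S$ an action in $A(x)$. A *$K$-mode controller* consists of $K$ configurations, an initial mode in $\{1,\dots,K\}$ and an update table. In mode $i$ it follows configuration $i$. After a transition from $x$ to $y$, the table gives the next mode as a function of $(i,x,y)$. A *lottery* is a probability distribution over such controllers, sampled once before the mission.

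A $K$-mode controller is deterministic and induces a CTMC with at most $nK$ operating states.

**Theorem 1.** *Fix a mission, an integer $K\ge1$ and $\eta\in(0,1]$. Put*
$$D=\lfloor\log_2(4m/\eta)\rfloor,\qquad \Gamma=130\,n^{1/K}D^2\ln(5n^2D).$$
*For every controller $\pi$ there is a lottery $\sigma$ over $K$-mode controllers such that*
$$\mathbb E_\sigma L_e\le\mathbb E_\pi L_e\qquad\text{for every }e\in A,\tag{3}$$
$$\rho_\lambda(\sigma)\le\Gamma\,\big(\rho_\lambda(\pi)+\eta\big)\qquad\text{for every }\lambda\in[0,\infty)^A.\tag{4}$$
*In particular, $K=\lceil\log_2n\rceil$ gives $\Gamma=O(\log^3(m/\eta))$.*

The proof is in Sections 5.1–5.3. The lottery depends on $\pi$ but not on $\lambda$. Thus (4) holds for the true rates even if the prior used to design $\pi$ was wrong. The factor $\Gamma$ does not involve the known rates, the unknown rates or the duration of the mission.

**Corollary 1.** *In catastrophe-free operation, $\sigma$ and $\pi$ reach each end state with the same probability. If every configuration ends the mission almost surely from every state, then (3) holds with equality, so all expected cumulative rewards are preserved.*

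**Corollary 2.** *For every set $\mathcal P$ of priors,*
$$\sup_{\mu\in\mathcal P}\rho_\mu(\sigma)\le\Gamma\Big(\sup_{\mu\in\mathcal P}\rho_\mu(\pi)+\eta\Big).$$
*If only one prior and $c$ upper bounds on expected cumulative rewards are of interest, a lottery over at most $c+1$ controllers suffices. For $c=0$, one $K$-mode controller suffices.*

For example, $\mathcal P$ can consist of all joint priors whose marginals satisfy the partial prior constraints of [1]. No independence assumption is needed.

## 3 Results: Limits of controllers with few configurations

### 3.1 A nearly logarithmic loss is necessary

Consider a robot that works at sites arranged as the leaves of a tree. Each site has a small chance of being dangerous. The robot starts at a random site and is repeatedly recalled to a hub above its current site. From the hub it may go to any site below. A robot with enough memory always returns to its first site. A robot with few modes cannot remember which site this was.

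**Theorem 2.** *For all integers $K,h\ge1$, there are a mission with $n\le2(2K)^h$ and $m\le(h+1)n$, and a prior $\mu$ with independent rates, such that:*

- *some controller has risk at most $1/(10h)$;*
- *every lottery over $K$-mode controllers has risk at least $1/30$.*

Taking $\eta=1/(10h)$, the factor in (4) must be at least $h/6=\Omega(\log n/\log(2K))$. For logarithmically many modes this is $\Omega(\log n/\log\log n)$. A constant factor requires $n^{\Omega(1)}$ modes.

### 3.2 When exponentially many modes are necessary

The next result shows that Theorem 1 needs both its loss in risk and its restriction to catastrophic events.

**Theorem 3.**

*(a) For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. For arbitrarily large $n$, there are a mission and a prior for which every lottery over $K$-mode controllers with $K\le\exp(c_\gamma n)$ has at least $2-\gamma$ times the optimal risk, which is positive.*

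*(b) Suppose that the prior may also govern the ordinary rates $R$. For every $k\ge1$, there are a mission with $4k$ operating states and a prior for which the optimal risk is zero, while every lottery over $K$-mode controllers has risk at least $(1-K2^{-k})/2$.*

Theorems 2 and 3 are proved in Section 5.4.

## 4 Discussion & Conclusions

Theorems 1 and 3(b) separate two kinds of uncertainty. What a robot learns from observed transitions can be indispensable and can require exponentially many memory states. What it learns from the absence of catastrophe can be replaced by logarithmically many, at a polylogarithmic loss.

Recent work refines Bayesian parameter learning for verification [4], learns uncertain decision models from data [5], and makes robustness depend on the current belief [6]. Our question is a different one, namely how far a small fixed controller can be from the best controller of any kind.

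The closest classical result is that of Derman and Strauch [7], by which Markov rules reproduce the state–action marginals of any controller. Feinberg and Rothblum [8] split randomised stationary policies into lotteries over deterministic ones with the same occupation measure. These results preserve quantities that are linear in $L$, and they do not control the nonlinear risk (1). Theorem 1 retains the linear guarantees and also controls (1) for all $\lambda$ at once.

A mission with a prior is a multi-model decision process. Optimal adaptive control of general processes of this kind is PSPACE-hard [9] and can require exponential memory [10]. Theorem 3(b) is a simple instance of this known phenomenon, included for contrast. Nonlinear trajectory objectives are also studied in reinforcement learning, where memory helps to maximise entropy [11] and submodular rewards are hard to maximise [12]. We minimise a cost with diminishing returns. For that task, the nearest results we know concern fixed assignments for stochastic Steiner tree and set cover with independent requests [13, 14]. In those problems the algorithm's decisions do not affect which requests arrive. To our knowledge, no earlier result gives a polylogarithmic guarantee with logarithmically many memory states for general controlled dynamics.

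The proof borrows three ideas. The binary hierarchy in Section 5.1 is the logarithmic method of Bentley and Saxe [15]. Random shifts that limit near ties come from low-diameter graph decompositions [16, 17], and our trade-off between $K$ and $n^{1/K}$ resembles the one found there. The stability condition in Section 5.2 is that of Ekeland's variational principle [18]. The new step is to perturb the value functions of all states together, on all levels of the hierarchy, so that each state has few stable memory contents.

Several limitations remain. There is a gap between the lower bound $\log n/\log\log n$ and the cubic upper bound. We do not know whether a polylogarithmic factor is possible with $K=1$. The constant in $\Gamma$ is large and has not been optimised, so the theorem describes growth rates and does not supply useful numerical safety margins. Finally, the resulting controllers are small, but our construction of them is not efficient.

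## 5 Methods

Throughout Sections 5.1–5.3, let $\delta=\eta/m$. The definition of $D$ gives $D\ge2$ and $2^D>1/\delta+m$. Until the proof of Theorem 1, we fix a finitely supported prior $\mu$.

### 5.1 Records of failure-free operation

We first relate risk to an additive cost. The controller holds a possibly fictitious record of failure-free operation. It pays at the rates (2) associated with that record, and it pays to change the record.

We allow infinite exposures, with $0\cdot\infty=0$. From (2),
$$f(z+y)-f(z)=\int\exp(-\lambda\cdot z)\big(1-\exp(-\lambda\cdot y)\big)\,d\mu(\lambda).\tag{5}$$
This increment is nonnegative and nonincreasing in $z$. For finite $y$, it is at most $r(z)\cdot y$. Each $r_e(z)$ is also nonincreasing in $z$.

Assign an exposure vector $z(w)$ to each word $w$ over the alphabet $A$. For the empty word let $z(\varnothing)=0$. Writing $\mathbf 1_e$ for the unit vector of action $e$, set
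$$z(we)=z(w)+t^*\mathbf 1_e,\qquad t^*=\sup\{t\ge0:f(z(w)+t\mathbf 1_e)-f(z(w))\le\delta\}.$$
Here $t^*\in(0,\infty]$. Each letter increases $f$ by at most $\delta$, and by exactly $\delta$ if $t^*$ is finite.

A *record* is a word of length less than $2^D$. For $0\le j\le D$, let $[w]_j$ be the prefix of $w$ of length $2^j\lfloor|w|/2^j\rfloor$. Grouping records by $[w]_j$ gives nested partitions. They form a finite tree, with the records as leaves at level 0 and the root at level $D$.

For distinct records whose lowest common ancestor has level $j$, put
$$d(w,w')=2^j\delta,\tag{6}$$
and put $d(w,w)=0$. This is a metric.

The first lemma shows that any way of holding records bounds the risk from above.

**Lemma 1.** *Suppose that during a run the record takes the successive values $w_0=\varnothing,w_1,\dots,w_N$, and let $w(t)$ be its value at time $t$. Then*
$$f(L)\le\int_0^\tau r_{e_t}\big(z(w(t))\big)\,dt+\sum_{i=1}^Nd(w_{i-1},w_i).$$

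*Proof.* We construct vectors $0=Z_0\le Z_1\le\dots\le Z_N$ with $Z_i\ge z(w_i)$. If $w_i=w_{i-1}$, let $Z_i=Z_{i-1}$.

Otherwise, let $d(w_{i-1},w_i)=2^j\delta$. The two words share the prefix $v=[w_i]_j$, and $w_i$ extends $v$ by fewer than $2^j$ letters. Write $z(w_i)=z(v)+y$ and set $Z_i=Z_{i-1}+y$. Since $Z_{i-1}\ge z(w_{i-1})\ge z(v)$, we have $Z_i\ge z(w_i)$. By (5),
$$f(Z_i)-f(Z_{i-1})\le f(z(w_i))-f(z(v))\le d(w_{i-1},w_i).$$
Thus $f(Z_N)$ is at most the sum in the lemma.

Next, $f(L)\le f(Z_N+L)\le f(Z_N)+r(Z_N)\cdot L$. The last term is at most the integral in the lemma, because $Z_N\ge z(w(t))$ for all $t$. ∎

The second lemma shows that a truthful record is cheap.

**Lemma 2.** *Along any run, a record starting from $\varnothing$ can be updated, using only the past, so that*
$$\int_0^\tau r_{e_t}\big(z(w(t))\big)\,dt\le f(L),\qquad\sum_{i=1}^Nd(w_{i-1},w_i)\le2D\big(f(L)+\eta\big).$$

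*Proof.* Append the letter $e$ whenever $L_e(t)$ equals the coordinate $z_e(w)$ of the current word $w$. At time 0, this appends each letter once, in a fixed order. Then $L(t)\le z(w(t))$ at all times. Hence the integral is at most $\int_0^\tau r_{e_t}(L(t))\,dt$, which equals $f(L)$ because $r$ is the gradient of $f$.

Suppose that $N$ letters have been appended. Discard the extension made by the last occurrence of each letter. At least $N-m$ extensions remain. Each is finite, and so increased $f$ by exactly $\delta$. Their sum $z^-$ satisfies $z^-\le L$, because a letter recurs only when its earlier extensions have been used up.

Add the remaining extensions to the zero vector in their original order. By (5), each now increases $f$ by at least $\delta$. Therefore
$$(N-m)\delta\le f(z^-)\le f(L).$$
In particular, $N\le1/\delta+m<2^D$, so the word is always a record.

If $2^j$ is the largest power of two dividing $i$, then $d(w_{i-1},w_i)=2^{j+1}\delta$. At most $N/2^j$ indices $i\le N$ have this property. Summing over $0\le j<D$ bounds the total by $2DN\delta\le2D(f(L)+\eta)$. ∎

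### 5.2 Few stable records

For a function $s$ on the leaves of a tree with the metric (6), call a leaf $w$ *stable for $s$* if
$$s(w)\le s(w')+d(w,w')\qquad\text{for every leaf }w'.$$
Set
$$B=8Dn^{1/K},\qquad M=2\ln(5n^2D),\qquad H=2BM.$$

**Lemma 3.** *Consider a finite tree with its root at level $D$, all leaves at level 0 and at most $n+1$ children per node. Let $F_x$, $x\in S$, be real functions on its leaves. There is a function $G$ on the leaves such that, for every $x\in S$:*

*(i) at most $K$ leaves are stable for $F_x-G$;*

*(ii) each such leaf $w$ satisfies $G(w)\le G(w')+H\,d(w,w')$ for all leaves $w'$.*

*Proof.* For a non-root node $\nu$ at level $j$, let $a_\nu=2^{j+1}\delta$. This is the distance from a leaf below $\nu$ to a leaf below a sibling of $\nu$. Give the non-root nodes independent exponential variables $\xi_\nu$ of mean 1, and set
$$G(w)=B\sum_\nu a_\nu\xi_\nu,$$
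where the sum is over the non-root nodes on the path to $w$, including $w$.

We use the following property of the exponential density. If an event $E$ and its translate $E+t$ both lie in the nonnegative orthant, then
$$\Pr(E+t)=\exp\Big(-\sum_\nu t_\nu\Big)\Pr(E).\tag{7}$$

Fix $x$ and write $s=F_x-G$. Let $s(\nu)$ be the minimum of $s$ over the leaves below $\nu$. Almost surely, siblings have distinct values of $s$. The difference between their values does not depend on the variables at their common ancestors.

Call a non-root node $\nu$ *close* if $s(\nu)\le s(\nu')+a_\nu$ for every sibling $\nu'$. Every non-root node on the path to a stable leaf is close.

*Step 1: there are few stable leaves.* Let $U$ be the union of the root paths of $K+1$ distinct leaves. Let $E_U$ be the event that all non-root nodes of $U$ are close. Let $E'_U$ be the event that $s(\nu)\le s(\nu')$ whenever $\nu\in U$ and $\nu'\notin U$ are siblings.

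At each internal node of $U$, fix one child in $U$ as the *first* child, and call its other children in $U$ *extra*. There are exactly $K$ extra nodes. Assign integers $i_\nu\ge0$ to the extra nodes, and put $i_\nu=0$ elsewhere. Let $T_i$ be the translation that adds $(1+3i_\nu)/B$ to $\xi_\nu$ at every non-root node of $U$.

If $\nu\in U$ and $\nu'\notin U$ are siblings, then $T_i$ lowers $s(\nu)-s(\nu')$ by at least $a_\nu$. Hence $T_iE_U\subseteq E'_U$.

The sets $T_iE_U$ are pairwise disjoint. To see this, suppose that $T_i\xi=T_{i'}\xi'$ with $\xi,\xi'\in E_U$ and $i\ne i'$. Choose an extra node $\nu$ of lowest level with $i_\nu\ne i'_\nu$, and let $\nu^\circ$ be the first child of its parent. The vectors $\xi$ and $\xi'$ agree at $\nu^\circ$ and at all lower levels. So $s(\nu)-s(\nu^\circ)$ differs between them by at least $3a_\nu$. But both nodes are close in both cases, so this quantity lies in $[-a_\nu,a_\nu]$ in both cases. This is a contradiction.

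The tree $U$ has at most $(K+1)D$ non-root nodes. Summing (7) over $i$ gives
$$\Pr(E'_U)\ge\frac{\exp(-(K+1)D/B)}{(1-\exp(-3/B))^K}\Pr(E_U)\ge\exp(-K/4)\,(B/3)^K\Pr(E_U).$$

Almost surely, at most $D^K$ of the events $E'_U$ occur. Indeed, on $E'_U$ the children in $U$ of each node are those with the smallest values of $s$. Order them by $s$. The shape of the resulting ordered tree then determines $U$, by descending from the root. The shape is in turn determined by the levels of the lowest common ancestors of its $K$ pairs of consecutive leaves. Each such level has $D$ possible values.

Consequently, the probability of more than $K$ stable leaves is at most
$$\sum_U\Pr(E_U)\le\Big(\frac{3\exp(1/4)\,D}{B}\Big)^K=\frac1n\Big(\frac{3\exp(1/4)}8\Big)^K<\frac1{2n}.\tag{8}$$

*Step 2: stable leaves have moderate shifts.* For a non-root node $\nu$, let $E_\nu$ be the event that $\xi_\nu>M$ and all non-root proper ancestors of $\nu$ are close. Apply the following translation:

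- subtract $M$ from $\xi_\nu$;
- add $M/2$ at the parent of $\nu$, unless the parent is the root;
- add a further $1/B$ at every non-root proper ancestor of $\nu$.

The image of $E_\nu$ lies in the orthant. By (7), its probability is at least $\exp(M/2-1/8)\Pr(E_\nu)$.

A non-root parent has weight $2a_\nu$, so in that case the first two changes together raise $s$ at no leaf. The third change then gives every non-root proper ancestor the smallest value of $s$ among its siblings. On the image, therefore, the parent of $\nu$ lies on the path obtained by always descending to the best child. This is also true if the parent is the root.

That path is almost surely unique, and its nodes have at most $(n+1)D$ children in total. Hence
$$\sum_\nu\Pr(E_\nu)\le(n+1)D\exp(1/8-M/2)\le\frac{2\exp(1/8)}{5n}<\frac1{2n}.\tag{9}$$

*Step 3: conclusion.* Summing (8) and (9) over the $n$ states gives a total below 1. So there is a choice of $\xi$ for which (i) holds and $\xi_\nu\le M$ along the path to every stable leaf. If $w$ is stable and $d(w,w')=2^j\delta$, then
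$$G(w)-G(w')\le BM\sum_{i=0}^{j-1}2^{i+1}\delta\le H\,d(w,w').$$
This proves (ii). ∎

### 5.3 Construction of the controller

**Proposition 1.** *Let $\mu$ be a finitely supported prior, let $\ell\in(0,\infty)^A$, and let $\pi$ be a controller. There is a $K$-mode controller $\sigma$ with finite expected mission time such that*
$$\ell\cdot\mathbb E_\sigma L+\rho_\mu(\sigma)\le\ell\cdot\mathbb E_\pi L+\Gamma\big(\rho_\mu(\pi)+\eta\big).\tag{10}$$

*Proof.* Put $J=2H+2$ and $c_e(w)=\ell_e+r_e(z(w))$.

*Step 1: an auxiliary problem.* Consider a controller that holds a record $w$, pays at rate $c_e(w)$ while using $e$, and pays $Jd(w,w')$ to replace $w$ by $w'$. Let it make its decisions at transitions. This is a finite decision process on the pairs $(x,w)$.

In a finite decision process with strictly positive step costs and an end state reachable from every state, the minimal expected total cost is finite and satisfies Bellman's equation [19]. Thus there is a finite function $V\ge0$, zero at end states, such that for $x\in S$,
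$$V(x,w)=\min_{w'}\big[Jd(w,w')+Q(x,w')\big],\tag{11}$$
$$Q(x,w)=\min_{e\in A(x)}\frac{c_e(w)+\sum_yR(e,y)V(y,w)}{q_e}.\tag{12}$$
The triangle inequality and $V\le Q$ give
$$V(x,w)\le V(x,w')+Jd(w,w'),$$
$$c_e(w)+\sum_yR(e,y)\big(V(y,w)-V(x,w)\big)\ge0\qquad(e\in A(x)).$$

Run $\pi$ with the record of Lemma 2. By the last two inequalities and the compensation formula for jump processes, the current value of $V$ plus the accumulated cost is a submartingale. Since $V$ and all rates are bounded and $\mathbb E\tau<\infty$, we may stop it at $\tau$. Lemma 2 then gives
$$V(x_0,\varnothing)\le\ell\cdot\mathbb E_\pi L+(1+2JD)\big(\rho_\mu(\pi)+\eta\big).\tag{13}$$
Here $1+2JD=1+4D+128\,n^{1/K}D^2\ln(5n^2D)\le\Gamma$, because $D\ge2$.

*Step 2: pruning the tree.* For $x\in S$ and a node $\nu$, let $b(x,\nu)$ be the leaf below $\nu$ that minimises $V(x,\cdot)$. Break ties by one fixed order on records.

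Keep the root. For each kept internal node $\nu$, keep those children that contain $\varnothing$ or one of the leaves $b(x,\nu)$. Each kept internal node then has between 1 and $n+1$ kept children, and $\varnothing$ is a kept leaf. If $\nu$ is kept, so is every leaf $b(x,\nu)$, because it remains the minimiser in each smaller subtree that contains it.

Apply Lemma 3 to the kept tree with $F_x(w)=V(x,w)+Hd(\varnothing,w)$. Define
$$g(w)=Hd(\varnothing,w)-G(w)+G(\varnothing),\qquad s_x(w)=V(x,w)+g(w).$$
Let $W_x$ be the set of kept leaves that are stable for $s_x$ in the kept tree. The functions $s_x$ and $F_x-G$ differ by a constant, so $|W_x|\le K$. Also $g(\varnothing)=0$. By Lemma 3(ii) and the triangle inequality, every $w\in W_x$ satisfies
$$g(w)\ge0,\qquad g(w')\le g(w)+2Hd(w,w')\quad\text{for all kept leaves }w'.\tag{14}$$

*Step 3: a stable record needs no replacement.* We claim that
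$$V(x,w)=Q(x,w)\qquad\text{for }w\in W_x.\tag{15}$$
Otherwise, the minimum in (11) is attained at some $w'\ne w$. Let $\nu$ be the lowest common ancestor of $w$ and $w'$, and put $u=d(w,w')>0$. The node $\nu$ is kept, so $w''=b(x,\nu)$ is a kept leaf. It satisfies $d(w,w'')\le u$ and
$$V(x,w'')\le V(x,w')\le Q(x,w')=V(x,w)-Ju.$$
Using (14),
$$s_x(w'')+d(w,w'')\le s_x(w)-Ju+2Hu+u<s_x(w).$$
This contradicts the stability of $w$.

*Step 4: the controller.* On entering an operating state $y$ with record $w$, the controller $\sigma$ moves to a kept leaf $w^+$ that minimises $s_y(\cdot)+d(w,\cdot)$. It does the same at the start, with $y=x_0$ and $w=\varnothing$. Until the next transition, it uses an action attaining $Q(y,w^+)$ in (12). All ties are broken by fixed rules.

For every kept leaf $w'$, minimality and the triangle inequality give
$$s_y(w^+)\le s_y(w')+d(w,w')-d(w,w^+)\le s_y(w')+d(w^+,w').$$
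So $w^+\in W_y$. Comparing with the option of keeping $w$ also gives
$$s_y(w^+)+d(w,w^+)\le s_y(w).\tag{16}$$

Number the elements of each $W_y$, and let the mode be the number of the current record. The state and mode together determine the record, hence the action and the next mode for each possible successor. Thus $\sigma$ is a $K$-mode controller.

*Step 5: its cost.* Suppose that $\sigma$ is at $x$ with record $w\in W_x$ and uses $e$. By (15),
$$s_x(w)=\frac{c_e(w)}{q_e}+\sum_y\frac{R(e,y)}{q_e}\big(V(y,w)+g(w)\big).$$
The first term is the expected running cost of this sojourn. If $y$ is an operating state, the bracket is at least $s_y(w^+)+d(w,w^+)$ by (16). If $y$ is an end state, the bracket is nonnegative by (14). Moreover, $s_y\ge0$ on $W_y$.

Iterating this inequality and using monotone convergence, we obtain
$$\mathbb E_\sigma\Big[\int_0^\tau c_{e_t}(w(t))\,dt+\sum_id(w_{i-1},w_i)\Big]\le s_{x_0}(\varnothing)=V(x_0,\varnothing).$$
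Since $c_e(w)\ge\ell_e>0$, the expected mission time is finite. By Lemma 1, the left side is at least $\ell\cdot\mathbb E_\sigma L+\rho_\mu(\sigma)$. Together with (13), this proves (10). ∎

**Proof of Theorem 1.** Let $\Sigma$ be the set of $K$-mode controllers with finite expected mission time. It is finite, and it is nonempty by Proposition 1.

Fix rate vectors $\lambda^1,\dots,\lambda^k$. To each $\sigma\in\Sigma$, assign the vector $v(\sigma)\in\mathbb R^{m+k}$ with coordinates
$$\mathbb E_\sigma L_e-\mathbb E_\pi L_e\quad(e\in A),\qquad\rho_{\lambda^i}(\sigma)-\Gamma\big(\rho_{\lambda^i}(\pi)+\eta\big)\quad(1\le i\le k).$$
Suppose that the convex hull of these vectors misses the nonpositive orthant. Strict separation gives nonnegative weights $(\ell,\mu)$ with $(\ell,\mu)\cdot v(\sigma)>0$ for every $\sigma\in\Sigma$. As $\Sigma$ is finite, we may perturb the weights to be strictly positive, and then scale them so that $\sum_i\mu_i=1$. This contradicts Proposition 1 for the prior with mass $\mu_i$ at $\lambda^i$.

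Hence some lottery satisfies (3), and satisfies (4) for any prescribed finite set of rate vectors. Each condition defines a closed subset of the compact simplex of lotteries over $\Sigma$. By the finite intersection property, one lottery satisfies them all. ∎

**Proof of Corollary 1.** An end state $y$ is reached with probability $\sum_eR(e,y)\,\mathbb EL_e$. By (3), none of these probabilities is larger under $\sigma$ than under $\pi$. They sum to 1 in both cases, so they are equal.

Both $\pi$ and $\sigma$ satisfy the balance equations
$$\sum_{e\in A(x)}q_e\,\mathbb EL_e=\mathbf 1[x=x_0]+\sum_{e\in A}R(e,x)\,\mathbb EL_e\qquad(x\in S).$$
Thus $\Delta=\mathbb E_\pi L-\mathbb E_\sigma L\ge0$ satisfies the homogeneous equations and sends no flow to the end states. If $\Delta_e>0$, every successor of $e$ is therefore an operating state that has an action $e'$ with $\Delta_{e'}>0$. Choosing such actions gives a configuration that never ends the mission from these states. Under the hypothesis of the corollary, this forces $\Delta=0$. ∎

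**Proof of Corollary 2.** Integrating (4) against each prior gives the first claim. For the second, minimise $\rho_\mu$ over lotteries on $\Sigma$, subject to each of the $c$ expected rewards being at most its value under $\pi$. The lottery of Theorem 1 is feasible for this linear program, and a basic optimal solution has at most $c+1$ positive weights. ∎

### 5.4 Lower bound proofs

Risk is linear in the lottery, so it suffices to consider one $K$-mode controller. All actions below have $q_e=1$. For such a controller, the holding times are therefore independent unit exponentials, independent of the sequence of states and actions.

In the first two constructions, each hazard independently has rate $\kappa$ with probability $\varepsilon$, and rate 0 otherwise. Put $\varepsilon'=\varepsilon\kappa/(\kappa+1)$. Given a sequence of actions that meets at least $s$ distinct hazards, the probability of catastrophe is at least
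$$1-(1-\varepsilon')^s\ge s\,\varepsilon'(1-\varepsilon')^{s-1}.\tag{17}$$

**Proof of Theorem 2.** Take a complete tree of height $h$ with $2K$ children per internal node. The operating states are its nodes and an initial state, which leads to a uniformly random leaf. Set $\varepsilon=1/(10h)$ and $\kappa=9$.

Each leaf has one action, with its own hazard. This action draws $j\in\{1,\dots,h+1\}$ with probability $p_j$ proportional to $\varepsilon^j$. It leads to the ancestor at height $j$ if $j\le h$, and ends the mission otherwise. Each internal node has one hazard-free action for each leaf below it, leading to that leaf. The stated bounds on $n$ and $m$ follow. The controller that always returns to the first leaf has risk at most $\varepsilon$.

Let $v_j$ be the ancestor at height $j$ of the first leaf $v_0$. The successive draws of $j$ are independent of each other and of $v_0$. Let $E$ be the event that the values $1,\dots,h+1$ first appear in increasing order. Then
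$$\Pr(E)=\prod_{j=1}^h\frac{p_j}{p_j+\dots+p_{h+1}}\ge(1-\varepsilon)^h\ge0.9.$$
On $E$, for each $j\le h$, all leaves visited before the first draw of $j$ lie below $v_{j-1}$, and that draw takes the robot to $v_j$.

The controller's configurations select at most $K$ leaves at $v_j$. Let $I_j$ indicate that none of them lies below $v_{j-1}$. This indicator depends only on $v_0$. Given $v_j$, the node $v_{j-1}$ is uniform among $2K$ children, so $\mathbb EI_j\ge1/2$.

On $E$, the robot visits at least $1+\sum_jI_j$ distinct leaves, and this number is at most $h+1$. By (17), its risk is at least
$$\Pr(E)\,(1+h/2)\,\varepsilon'(1-\varepsilon')^h\ge0.9^3\,\frac{h\varepsilon}2>\frac1{30}.$$
∎

**Proof of Theorem 3.** (a) There are $k$ tasks, each with its own $p=\lceil3/\gamma\rceil$ tools. Each tool has its own hazard. In a first pass, for each task in turn, a chance state selects a tool uniformly, and the robot uses it in a state specific to that tool. In a second pass, the robot goes through one state per task and chooses the tool itself. Thus $n=k(p+2)$. Repeating the first-pass tools has risk at most $k\varepsilon$, and every controller has positive risk.

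The choices of a $K$-mode controller in the second pass are determined by its mode at the start of that pass. So there are at most $K$ possible choice vectors. Each agrees with the first pass in a binomial number of tasks, with mean $k/p$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the largest agreement has expectation at most $k/p+\sqrt{k\ln K/2}$.

If $\ln K\le2k\gamma^2/9$, the expected number of distinct tools used is therefore at least $(2-2\gamma/3)k$. This number never exceeds $2k$. By (17), for small enough $\varepsilon$ and large enough $\kappa$, the risk is at least $(2-\gamma)k\varepsilon$. This proves (a) with $c_\gamma=2\gamma^2/(9(p+2))$.

(b) Let the rates depend on a uniformly random vector $\theta\in\{0,1\}^k$. In a hazard-free first pass, state $i$ leads to $(i,\theta_i)$ at rate 1 and to $(i,1-\theta_i)$ at rate 0. Both of these lead on to the next stage. In a second pass, the $i$-th state has actions 0 and 1, both of which lead on to the next stage. Action $\theta_i$ has catastrophe rate 0, and the other has catastrophe rate 1.

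A controller that remembers $\theta$ has risk zero. A $K$-mode controller has at most $K$ possible choice vectors in the second pass. It therefore chooses a wrong action with probability at least $1-K2^{-k}$, and a wrong action causes a catastrophe with probability $1/2$. ∎
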